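# A Nonmonotone Hybrid Method for Smooth Nonlinear Systems: Refining Singular Zeros of Finite Order at Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We combine a nonmonotone conjugate gradient method for $n$ equations $F(x)=0$ with a randomized correction that repeatedly doubles the order to which the residual vanishes. If $\frac12\|F\|^2$ has a compact level set and a locally Lipschitz gradient, this gradient tends to zero along the iterates. Suppose also that the iterates accumulate at a zero where $F$ has growth of order $q$, or satisfies a Łojasiewicz inequality of order $q$, and is smooth enough (fewer than $8q$ continuous derivatives are needed). Then, with probability one, they converge Q-quadratically, whatever the rank of the Jacobian. In exact arithmetic, accuracy $\varepsilon$ costs $(2nq)^{O(\log 2q)}\log\log(1/\varepsilon)$ evaluations and operations, plus a problem-dependent constant. In the Łojasiewicz case, which allows nonisolated zeros, this cost bound requires $q$ as an input. The general bounds for deflation and tensor methods are exponential when $n$ and $q$ grow together.

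**Keywords** Nonlinear systems · Singular zeros · Nonmonotone technique · Conjugate gradient · Deflation

## 1 Introduction

We consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

with $F:\mathbb R^n\to\mathbb R^n$ continuously differentiable, and ask how much work is needed for fast convergence to a singular solution.

Jia, Wang and Zhu [8] combine conjugate gradient and Lanczos steps with the nonmonotone line search of [4]. They prove global convergence to stationarity, and superlinear convergence when $F$ is $C^2$ and the iterates tend to a point with nonsingular Jacobian [8, Theorems 4.1 and 4.2]. For related methods, nonsingularity can be relaxed to a Lipschitz error bound [14, 18] or to semiregularity [20]. The recent analysis of regularized Newton methods in [11] covers Hölder error bounds with exponent above $1/2$. Global complexity is treated in [14, 19].

Two approaches reach zeros of arbitrarily high order $q$. Tensor methods converge superlinearly once their degree is large enough relative to $q$ [15, 17]. However, a model of degree $q$ has $\binom{n+q}{q}$ coefficients, and it must still be minimized.

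The second approach, deflation, is the closest to ours. It adds derivatives of the equations until the zero becomes regular [3, 5, 13], and it extends to nonisolated zeros of polynomial systems [6]. First-order deflation may need $q-1$ stages, and in [3, 13] each stage doubles the number of equations. The algorithm of [10] and the second construction of [5] are governed instead by the multiplicity, which can be $q^n$. Cheaper methods are known for special singularities, such as deflation-one or corank-one zeros [9, 12]. To our knowledge, every general bound is exponential when $n$ and $q$ grow together.

We reduce this cost to quasi-polynomial. As in [8], we use the merit function and model

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \psi_k(p)=\tfrac12\|F_k+F_k'p\|^2, \tag{1.2}$$

where a subscript $k$ denotes evaluation at $x_k$, and we write $g=\nabla f$.

The main new fact is Lemma 4.1. If a smooth map $G$ vanishes to order $d$ at $x_*$, then polynomially many directional derivatives of $G$ define a Newton-type map $N$ such that $G\circ N$ vanishes to order $2d$. Hence $L=\lceil\log_2q\rceil+1$ nested stages suffice, and a correction uses at most

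$$E(n,L)=(n+1)^{2L+1}2^{L^2}=(2nq)^{O(\log 2q)} \tag{1.3}$$

values of $F$. Theorem 4.5 gives the resulting Q-quadratic convergence and cost under the growth or Łojasiewicz condition and the smoothness of Assumption 4.3. For $q=1$ it requires only $F\in C^2$, so it covers the problems of [8, Theorem 4.2].

Several tools are borrowed. Differentiating a lowest-order term to obtain a regular equation underlies deflation and, with weighted variables, resolution of singularities [1]. Our random test vectors follow the dimension-counting idea of [7]. The length estimate in Sect. 3 adapts the Łojasiewicz argument of [2]; see [16] for nonmonotone versions.

Section 2 states the algorithm and bounds its cost. Section 3 proves global convergence, and Sect. 4 proves the local results. Section 5 compares costs on an example.

## 2 Algorithm

We work in exact real arithmetic. Arithmetic operations, comparisons and powers count as one operation each.

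### 2.1 The Order-Doubling Correction

For an increment $\eta\ne0$ let $\Delta_wG(x)=(G(x+\eta w)-G(x))/\eta$. For $\eta=0$, which occurs only in the analysis, let $\Delta_wG(x)=G'(x)w$.

A *cut of order $d$* is a tuple $(\mu,\nu,i,u,v)$ with $u,v\in\mathbb R^n$ and integers

$$\mu\ge1,\qquad \nu\ge0,\qquad \mu+2\nu<2d,\qquad 1\le i\le n.$$

Given a map $G$ with components $G_i$, a point $x$ and an orthogonal projector $P$, put $w=Pu$ and

$$h=\Delta_w^{\mu-1}\Delta_v^{\nu}G_i(x),\qquad a=\big(\Delta_{e_l}\Delta_w^{\mu-1}\Delta_v^{\nu}G_i(x)\big)_{l=1}^n,\qquad b=Pa. \tag{2.1}$$

Here $e_l$ are the coordinate vectors, and $w$ is held fixed while differencing. To *execute* the cut means to update a vector $p$ and the projector by

$$p\leftarrow p-\frac{h+a^{\mathrm T}p}{\|b\|^2}\,b,\qquad P\leftarrow P-\frac{bb^{\mathrm T}}{\|b\|^2}. \tag{2.2}$$

A map $G$ and a list of cuts define a map $N$: start from $p=0$ and $P=I$, execute the cuts at $x$ in order, and set $N(x)=x+p$. This is Gram–Schmidt elimination. At every stage, $P$ projects onto the orthogonal complement of the vectors $a$ used so far, and $h+a^{\mathrm T}p=0$ for every cut executed so far.

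For $j\ge0$ and $1\le s\le n$, let the *pool* $\mathcal Z_{j,s}$ consist of $n+1$ pairs $(u,v)$ of standard Gaussian vectors. All these vectors are independent. They are drawn when first needed and then kept.

**Procedure Correct$(x,\ell)$**

1. Set $t=\|F(x)\|$, $\eta=t^2$, $\rho=t^{1/2^\ell}$, $G^0=F$ and $j=0$.
2. Start with $p=0$, $P=I$ and an empty list $\mathcal C_j$. For $s=1,\dots,n$:
   - Compute $b$ at $x$, with $G=G^j$, for all cuts of order $2^j$ with $(u,v)\in\mathcal Z_{j,s}$.
   - If all of them have $\|b\|\le\rho$, go to step 3.
   - Otherwise, among those with $\|b\|>\rho$, choose one with the **least** $\mu$. Execute it and append it to $\mathcal C_j$.
3. Let $N_j$ be the map defined by $G^j$ and $\mathcal C_j$, and let $G^{j+1}=G^j\circ N_j$. Compute the point of *depth* $j+1$,
$$y=N_0\circ\cdots\circ N_j(x).$$
4. Return $y$ if
$$\|y-x\|\le\rho\quad\text{and}\quad\|F(y)\|\le t^{3/2}. \tag{2.3}$$
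Otherwise increase $j$ by one. If $j<\ell$, go to step 2; if not, report failure.

A division by zero also counts as failure. Values of $G^j$ are computed recursively from the stored lists. Thus the lists are selected once, at $x$, and reused at all other points during the call.

### 2.2 Algorithm NCGD

**Initialization Step**

Choose $x_0$, $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $\chi\ge1$, an integer $M\ge0$ and a depth limit $\ell_{\max}\in\{1,2,\dots,\infty\}$. Set $\ell=1$, $\sigma=\frac14$, $m(0)=0$ and $k=0$.

**Main Step**

1. If $F_k=0$, stop. If $\|F_k\|^{1/2^\ell}\le\sigma$, go to step 4.
2. If $g_k=0$, stop. Starting from $0$, apply at most $n$ conjugate gradient steps to $\psi_k$, for instance in the Lanczos form of [8], with any truncation rule. Let $p_k$ be the last nonzero iterate of norm at most $\chi\|g_k\|$. If there is none, let $p_k=-g_k$.
3. Take the first $\alpha_k\in\{1,\omega,\omega^2,\dots\}$ with
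$$f(x_k+\alpha_kp_k)\le W_k+\beta\alpha_kg_k^{\mathrm T}p_k,\qquad W_k=\max_{0\le j\le m(k)}f_{k-j}. \tag{2.4}$$
Set $x_{k+1}=x_k+\alpha_kp_k$ and $m(k+1)=\min\{m(k)+1,M\}$. Go to step 6.
4. Starting from $z=x_k$, perform $z\leftarrow\text{Correct}(z,\ell)$ a total of $2\ell+2$ times. Break off, keeping the current $z$, if $F(z)=0$ or a call fails. Set $x_{k+1}=z$ and $m(k+1)=0$.
5. If a call failed, set $\sigma\leftarrow\|F_{k+1}\|$ and $\ell\leftarrow\min\{\ell+1,\ell_{\max}\}$. In this case $x_{k+1}$ is called a *failure point*.
6. Increase $k$ by one and go to step 1.

### 2.3 Properties of the Proposed Algorithm

**Lemma 2.1** *A call of Correct that ends at depth at most $L$ uses at most $E(n,L)$ values of $F$. Its number of operations is at most $E(n,L)$ times a fixed polynomial in $n$ and $2^L$.*

*Proof* For given $w$ and $v$, all quantities (2.1) of order $d$ are determined by the values of $G$ at the points

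$$x+\eta(k_1w+k_2v+e),\qquad k_1,k_2\in\mathbb Z_{\ge0},\quad k_1+2k_2\le2d-2,\quad e\in\{0,e_1,\dots,e_n\}.$$

There are at most $(n+1)d^2$ such points. One value of $G^{j+1}$ therefore needs at most $n(n+1)4^j+1\le(n+1)^24^j$ values of $G^j$. By induction, one value of $G^j$ needs at most $T_j=(n+1)^{2j}2^{j(j-1)}$ values of $F$.

At level $j$, step 2 needs at most $n(n+1)^24^jT_j=nT_{j+1}$ values. One evaluation of $G^{j+1}(x)$ produces both $y$ and $F(y)$. The total is at most

$$(n+1)\sum_{j=1}^LT_j\le2(n+1)T_L\le E(n,L).$$

The recursion has at most $(L+1)E(n,L)$ nodes. The work at each node, and in each selection, is polynomial in $n$ and $2^L$. □

Let $\zeta$ collect the pool vectors under consideration. The *labels* of a cut are $\mu,\nu,i$ and the position of $(u,v)$ in its pool. When the labels are fixed, all computed quantities are functions of $(x,\eta,\zeta)$.

**Lemma 2.2** *Let $G(x,\eta,\zeta)$ be $C^r$ near $(\bar x,0,\bar\zeta)$, with $r\ge2d$. Fix the labels of a list of cuts of order $d$, each having $b\ne0$ at this point. Then all quantities in (2.1) and (2.2) are $C^{r-2d+1}$ near the point. The same holds for the quantities (2.1) of any one further cut.*

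*Proof* For all small $\eta$, including $\eta=0$,

$$\Delta_{w_1}\cdots\Delta_{w_k}G=\int_{[0,1]^k}D_x^kG\Big(x+\eta\sum_l\tau_lw_l,\eta,\zeta\Big)[w_1,\dots,w_k]\,\mathrm d\tau.$$

This is $C^{r-k}$ in $(x,\eta,\zeta,w_1,\dots,w_k)$. In (2.1) we have $k\le2d-1$, and (2.2) is smooth where $b\ne0$. The claim follows by induction along the list. □

A nonisolated limit may depend on the pools, so the next lemma has to hold at all points simultaneously.

**Lemma 2.3** *With probability one, the following holds for all $j$ and $s$, all labels of the cuts preceding round $s$ of level $j$, and all $\bar x$.*

*Let $\eta=0$ and $d=2^j$, and let $\bar\zeta$ be the drawn value of the earlier pools. Suppose that $G^j$ is $C^{2d}$ in $(x,\zeta)$ near $(\bar x,\bar\zeta)$, and that the preceding cuts of level $j$ have $b\ne0$ there. Let $K$ be the range of the resulting $P$. If, for some $(\mu,\nu,i)$, the cuts of order $d$ have $b=0$ at $\bar x$ for every pair in $\mathcal Z_{j,s}$, then the multilinear form $D^{\mu+\nu}G^j_i(\bar x)$ vanishes on $K^\mu\times(\mathbb R^n)^\nu$.*

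*Proof* There are countably many choices of $j$, $s$, the labels and $(\mu,\nu,i)$, so fix one. The pairs $(x,\zeta)$ satisfying the smoothness and nonvanishing hypotheses form an open set $\Omega$. The vector $b=b(x,\zeta,z)$ is a polynomial in $z=(u,v)$, whose coefficients are $C^1$ on $\Omega$ by Lemma 2.2.

Suppose that this polynomial is nonzero but vanishes at the pool members $z_0,\dots,z_n$. A nonzero component of it vanishes to finite order at each $z_l$. Hence some partial derivative $B_l$ of that component with respect to $z$, possibly of order zero, satisfies

$$B_l(x,\zeta,z_l)=0,\qquad\nabla_zB_l(x,\zeta,z_l)\ne0\qquad(l=0,\dots,n).$$

For each of the finitely many choices of $B_0,\dots,B_n$, these conditions define a $C^1$ submanifold of codimension $n+1$ in the space of $(x,\zeta,z_0,\dots,z_n)$. Its dimension is one less than that of the space of $(\zeta,z_0,\dots,z_n)$. Its projection to that space therefore has measure zero.

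Thus, almost surely and for every $\bar x$, vanishing on the pool implies $b\equiv0$. In that case

$$u^{\mathrm T}b=D^{\mu+\nu}G^j_i(\bar x)[(Pu)^\mu,v^\nu]=0\quad\text{for all }u,v,$$

and polarization gives the result. □

This event is determined by $F$ and the pools, and does not involve $x_0$. We assume throughout Sect. 4 that it occurs.

## 3 Global Convergence Analysis

We suppose that the algorithm generates an infinite sequence, since otherwise it stops at a stationary point. Positive constants $c$ and $C$ may change from line to line.

**Assumption 3.1** The set $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$ is compact, and $g$ is locally Lipschitz on $\mathbb R^n$.

**Lemma 3.2** *Algorithm NCGD has the following properties.*

1. *The sequence $W_k$ is nonincreasing, and $x_k\in\mathcal L(x_0)$.*
2. *An iteration that performs step 4 without failure is followed by another that performs step 4.*
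3. *Each failure divides $\sigma$ by at least $4$.*
4. *From a call with radius $\rho$ until the next failure, the corrections move a total distance of at most $2\rho$. All corrections after a given moment move a total distance of at most $4\sigma$, where $\sigma$ has its value at that moment.*

*Proof* After a line search, $f_{k+1}\le W_k$ and $m(k+1)\le m(k)+1$. After step 4, $W_{k+1}=f_{k+1}\le f_k$. This gives (1) and (2).

Every call has $\rho\le\sigma\le\frac14$, and hence $t\le\rho^2\le\sigma/4$. This gives (3). By (2.3), the radius after a successful call is at most $\rho^{3/2}\le\rho/2$. Summing geometric series gives (4). □

**Lemma 3.3** *Let Assumption 3.1 hold, and let iterations $k',\dots,k''$ all use the line search. Then*

$$\sum_{k=k'}^{k''}\|g_k\|^2\le CW_{k'}. \tag{3.1}$$

*If also $\|g_k\|\ge c_0\|F_k\|^{2-1/q}$ for these $k$, where $c_0>0$ and $q\ge1$, then*

$$\sum_{k=k'}^{k''}\|x_{k+1}-x_k\|\le CW_{k'}^{1/(2q)}. \tag{3.2}$$

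*The constants do not depend on $k'$ or $k''$.*

*Proof* A nonzero conjugate gradient iterate $p$ minimizes $\psi_k$ over a subspace containing $g_k$. Therefore

$$\tfrac12g_k^{\mathrm T}p=\psi_k(p)-\psi_k(0)\le-\frac{\|g_k\|^2}{2\|F_k'\|^2}.$$

So in all cases $g_k^{\mathrm T}p_k\le-c\|g_k\|^2$ and $\|p_k\|\le\chi\|g_k\|$. All trial points lie in a fixed ball, on which $g$ is Lipschitz. Thus (2.4) holds for all step sizes below a fixed positive number, and $\alpha_k$ is bounded away from zero. Consequently,

$$f_{k+1}\le W_k-c\|g_k\|^2,\qquad\|g_{k+1}\|\le C\|g_k\|. \tag{3.3}$$

Put $B=M+1$, $k_0=k'$ and $V_i=W_{k'+iB}$. For $i\ge1$ with $k'+iB\le k''$, choose $k_i\in(k'+(i-1)B,\,k'+iB]$ with $f_{k_i}=V_i$. Let $\gamma_i=\|g_{k_i}\|$. Applying (3.3) at $k_i-1$, and using the boundedness of $F'$ for $i=0$, we get

$$\gamma_i^2\le C(V_{i-1}-V_i)\quad(i\ge1),\qquad\gamma_0^2\le CV_0. \tag{3.4}$$

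Every $k\in[k',k'']$ satisfies $k_i\le k<k_i+2B$ for some $i$, and then $\|g_k\|\le C\gamma_i$ by (3.3). Summing (3.4) proves (3.1).

For (3.2), put $\theta=1/(2q)\le\frac12$, so that $\gamma_i\ge cV_i^{1-\theta}$ for $i\ge1$. If $V_i\ge V_{i-1}/2$, then (3.4) and concavity give

$$\gamma_i\le CV_{i-1}^{\theta-1}(V_{i-1}-V_i)\le C(V_{i-1}^\theta-V_i^\theta).$$

If $V_i<V_{i-1}/2$, then $\gamma_i\le CV_{i-1}^{1/2}\le C(V_{i-1}^\theta-V_i^\theta)$, because $V_{i-1}\le f_0$. Hence $\sum_{i\ge0}\gamma_i\le CV_0^\theta$. Since $\|x_{k+1}-x_k\|\le\chi\|g_k\|$, this proves (3.2). □

**Theorem 3.4** *Under Assumption 3.1,*

$$\lim_{k\to\infty}\|F_k'^{\mathrm T}F_k\|=0,\qquad\lim_{k\to\infty}\|x_{k+1}-x_k\|=0.$$

*If some accumulation point is a zero of $F$, then $W_k\to0$ and $F_k\to0$.*

*Proof* If step 4 occurs finitely often, (3.1) gives $g_k\to0$. Otherwise, by Lemma 3.2, either there are infinitely many failures or all late iterations consist of successful corrections. In both cases $W_{k+1}=f_{k+1}\to0$ along a subsequence. Hence $W_k\to0$, and again $g_k\to0$.

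The line search steps have length at most $\chi\|g_k\|$, and the correction steps are summable. So $\|x_{k+1}-x_k\|\to0$. Since $m(k)\le M$ and $f$ is uniformly continuous on $\mathcal L(x_0)$, we get $W_k-f_k\to0$. Thus $f_k$ and $W_k$ have a common limit, which proves the last claim. □

## 4 Properties of the Local Convergence

Let $x_*$ be a zero of $F$, and write $\delta=\|x-x_*\|$. For a map $G$ and a subspace $K$, call the pair $(\mu,\nu)$ *null on $K$* if $D^{\mu+\nu}G(x_*)$ vanishes on $K^\mu\times(\mathbb R^n)^\nu$.

The projector $P$ is known only up to an error $O(\delta)$. The next lemma shows that choosing the least $\mu$ makes each new equation insensitive to this error to first order. This is why the cuts of one level need not differentiate one another, so that their costs add rather than multiply.

**Lemma 4.1 (order doubling)** *Let $\eta=0$, and let $G$ be $C^{2d}$ near $x_*$ with $G(x)=O(\delta^d)$. Suppose that a list of cuts of order $d$, executed at $x_*$, has the following properties.*

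*(a) Every cut has $b\ne0$.*

*(b) Just before a cut $(\mu,\nu,i,u,v)$, every pair $(\mu',\nu')$ with $1\le\mu'<\mu$ and $\mu'+2\nu'<2d$ is null on the range of $P$.*

*(c) At the end, every pair $(\mu',\nu')$ with $\mu'\ge1$ and $\mu'+2\nu'<2d$ is null on the range $K$ of $P$.*

*Then the associated map $N$ is $C^1$ near $x_*$, $N(x_*)=x_*$, and $G(N(x))=O(\delta^{2d})$.*

*Proof* The derivatives of $G$ of order less than $d$ vanish at $x_*$. So (b) and (c) also hold for $\mu'=0$. By Lemma 2.2, all quantities in (2.1) and (2.2) are $C^1$ functions of $x$.

Fix a cut. Let $w(x)=P(x)u$ and $w_*=w(x_*)$, where $P$ is the projector just before this cut. Define

$$H(x,w)=D^{\mu+\nu-1}G_i(x)[w^{\mu-1},v^\nu].$$

This function is $C^2$, since $\mu+\nu-1\le2d-2$. Moreover, $h(x)=H(x,w(x))$ and $a(x)=\nabla_xH(x,w(x))$, where $\nabla_x$ acts on the first argument only.

By (b), the pair $(\mu-1,\nu)$ is null, so $H(x_*,w_*)=0$. We claim that also

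$$\nabla_wH(x_*,w_*)=0. \tag{4.1}$$

This is clear for $\mu=1$. For $\mu\ge2$, the derivative in a direction $e$ is

$$(\mu-1)D^{\mu+\nu-1}G_i(x_*)[w_*^{\mu-2},e,v^\nu].$$

It vanishes by (b) applied to the pair $(\mu-2,\nu+1)$, because $(\mu-2)+2(\nu+1)=\mu+2\nu<2d$.

Now $w(x)-w_*=O(\delta)$, and (4.1) gives $\nabla_wH(x,w(x))=O(\delta)$. Expanding $0=H(x_*,w_*)$ about $(x,w(x))$ yields

$$h(x)+a(x)^{\mathrm T}(x_*-x)=O(\delta^2). \tag{4.2}$$

Every $h$ vanishes at $x_*$, so $N(x_*)=x_*$ and $z:=N(x)-x_*=O(\delta)$. Subtracting (4.2) from $h+a^{\mathrm T}p=0$ gives $a(x)^{\mathrm T}z=O(\delta^2)$, and hence $a(x_*)^{\mathrm T}z=O(\delta^2)$. The vectors $a(x_*)$ of all the cuts span $K^\perp$. Therefore

$$z=z_1+z_2,\qquad z_1\in K,\quad z_1=O(\delta),\quad z_2=O(\delta^2).$$

Taylor's formula gives

$$G(x_*+z)=\sum_{\mu+\nu<2d}\frac{D^{\mu+\nu}G(x_*)[z_1^\mu,z_2^\nu]}{\mu!\,\nu!}+O(\delta^{2d}).$$

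The terms with $\mu+2\nu<2d$ vanish by (c). All other terms are $O(\delta^{2d})$. □

The next theorem needs no condition on the zero except smoothness. Put

$$r(L)=2^{L+1}-L-1.$$

**Theorem 4.2** *Let $L\ge1$ and $A>0$, and let $F$ be $C^{r(L)}$ near a zero $x_*$. There are $C,\rho_0>0$ with the following property. Run steps 2 and 3 of Correct for $j=0,\dots,L-1$, with any $x,\eta,\rho$ satisfying*

$$0<\rho\le\rho_0,\qquad\delta+|\eta|\le A\rho^2.$$

*Then no division by zero occurs, and the point $y$ of depth $L$ satisfies, for some $\bar y$,*

$$\|y-\bar y\|\le C|\eta|,\qquad\|\bar y-x_*\|\le C\delta,\qquad\|F(\bar y)\|\le C\delta^{2^L}. \tag{4.3}$$

*Proof* Call a sequence of selections *exact* if steps 2 and 3 can produce it with $x=x_*$ and $\eta=\rho=0$, under some way of breaking ties. Define $r_0=r(L)$ and $r_{j+1}=r_j-2^{j+1}+1$. This sequence decreases to $r_L=1$, so $r_j\ge2^{j+1}$ for $j<L$.

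We first show by induction that, for exact selections and $j\le L$:

- $G^j$ is $C^{r_j}$ in $(x,\eta,\zeta)$ near $(x_*,0,\bar\zeta)$, where $\bar\zeta$ denotes the drawn pools;
- $G^j(x,0,\bar\zeta)=O(\delta^{2^j})$.

Both statements hold for $j=0$. Assume them for some $j<L$, and put $d=2^j$. The selection rule gives property (a) of Lemma 4.1. The minimality of $\mu$ and Lemma 2.3 give (b). If the loop ends because every $b$ is zero, Lemma 2.3 gives (c). If it ends after $n$ cuts, then $K=\{0\}$ and (c) is trivial.

By Lemma 4.1, at $\eta=0$ the map $N_j$ fixes $x_*$, and $G^j\circ N_j=O(\delta^{2d})$. By Lemma 2.2, $N_j$ is $C^{r_{j+1}}$ in $(x,\eta,\zeta)$, and hence so is $G^{j+1}$. This completes the induction.

Now fix $\zeta=\bar\zeta$. There are finitely many initial segments of exact selections, and each has finitely many candidates for the next cut. For each candidate, $b(x,\eta)$ is $C^1$ near $(x_*,0)$. Hence

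$$\|b(x,\eta)-b(x_*,0)\|\le CA\rho^2.$$

If $\rho_0$ is small enough, then for all these candidates

$$\|b(x,\eta)\|>\rho\iff b(x_*,0)\ne0.$$

By induction over the selections, the actual run makes exact selections.

Thus $y=\Phi(x,\eta)$, where $\Phi=N_0\circ\cdots\circ N_{L-1}$ is one of finitely many maps that are defined and $C^1$ near $(x_*,0)$. Each satisfies $\Phi(x_*,0)=x_*$ and $F(\Phi(x,0))=O(\delta^{2^L})$. Taking $\bar y=\Phi(x,0)$ proves (4.3). □

The following assumption takes the place of nonsingularity.

**Assumption 4.3** We have $F(x_*)=0$, and for some $q\ge1$ and $c_0>0$ one of the inequalities

$$\|F(x)\|\ge c_0\|x-x_*\|^q, \tag{G}$$

$$\|F'(x)^{\mathrm T}F(x)\|\ge c_0\|F(x)\|^{2-1/q} \tag{Ł}$$

holds throughout a neighborhood of $x_*$. Moreover, $F$ is $C^{r(L)}$ near $x_*$, where $L=\lceil\log_2q\rceil+1$.

Note that $2^L\ge2q$ and $r(L)<8q$. A stationary point with nonsingular Jacobian is a zero satisfying (G) with $q=1$, and then $r(L)=2$. By the Łojasiewicz gradient inequality (see [2]), every zero of a real analytic $F$, isolated or not, satisfies (Ł) for some $q$. Both conditions remain valid when $q$ is increased.

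**Lemma 4.4** *Let Assumption 4.3 hold, and write $t=\|F(x)\|>0$.*

1. *For every $A>0$ there is $\rho_1>0$ such that Correct$(x,\ell)$ succeeds at depth at most $L$ whenever $\ell\ge L$, $\delta\le At^{1/q}$ and $t^{1/2^\ell}\le\rho_1$.*
2. *If (G) holds, $\ell=L$ and $x$ is close enough to $x_*$, then the point $y$ of depth $L$ satisfies $\|y-x_*\|\le C\|x-x_*\|^2$.*

*Proof* (1) Since $2^\ell\ge2q$ and $t<1$, we have $t^{1/q}\le\rho^2$ and $\eta=t^2\le\rho^2$. Apply Theorem 4.2 with $A+1$ in place of $A$. Unless the call has already succeeded, it reaches depth $L$ with

$$\|y-x\|\le C\rho^2,\qquad\|F(y)\|\le C\big(t^{2^L/q}+t^2\big)\le Ct^2.$$

The constants do not depend on $\ell$. So (2.3) holds if $\rho_1$ is small enough.

(2) By (G), $\delta\le Ct^{1/q}$, so Theorem 4.2 applies as above. Then (4.3) and (G) give $c_0\|\bar y-x_*\|^q\le C\delta^{2q}$. Also $\|y-\bar y\|\le Ct^2\le C\delta^2$. □

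**Theorem 4.5** *With probability one, the following holds for every $x_0$ satisfying Assumption 3.1. Suppose that the sequence generated by Algorithm NCGD has an accumulation point $x_*$ satisfying Assumption 4.3, and that $\ell_{\max}\ge L$. Then $x_k\to x_*$, and*

$$\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^2\quad\text{for all large }k. \tag{4.4}$$

*Suppose further that (G) holds or that $\ell_{\max}=L$. Then, for $0<\varepsilon\le\frac14$, an iterate with $\|x_k-x_*\|\le\varepsilon$ and $\|F_k\|\le\varepsilon$ is reached after at most*

$$2(n+1)^{2L+1}2^{L^2}\log_2\log_2(1/\varepsilon)+C_0 \tag{4.5}$$

*evaluations of $F$ or $F'$, and at most $(2nq)^{O(\log 2q)}\log_2\log_2(1/\varepsilon)+C_0$ operations. The constant in the exponent is absolute. The constant $C_0$ depends on the problem and the run, but not on $\varepsilon$.*

*Proof* By Theorem 3.4, $W_k\to0$ and $F_k\to0$. We first show that there are finitely many failures. Suppose not. Then $\sigma\to0$, and eventually $\ell\ge L$. We claim that, for some $A$,

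$$\|x_k-x_*\|\le A\|F_k\|^{1/q}\quad\text{at all late failure points }x_k. \tag{4.6}$$

Suppose that (G) holds on the closed ball of radius $R$ about $x_*$. Late iterates avoid the shell $R/2\le\|x-x_*\|\le R$, and late steps are shorter than $R/2$. Since $x_*$ is an accumulation point, all late iterates lie in the ball. Then (G) gives (4.6).

Suppose instead that (Ł) holds on an open ball $U$ about $x_*$. Let $\sigma_k$ be the value of $\sigma$ at the start of iteration $k$, and let $x_{k'},\dots,x_{k''}\in U$. The line search iterations in this range form maximal strings of consecutive iterations. By Lemma 3.2, each string begins either at $k'$ or at a later failure point. At these failure points $W_k=\frac12\|F_k\|^2$, and the successive residuals are at most $\sigma_{k'}/4,\ \sigma_{k'}/16,\dots$. Applying (3.2) to each string, and Lemma 3.2(4) to the corrections, gives

$$\sum_{k=k'}^{k''}\|x_{k+1}-x_k\|\le C\big(W_{k'}^{1/(2q)}+\sigma_{k'}^{1/q}\big). \tag{4.7}$$

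The right side tends to zero as $k'\to\infty$. Choose $k'$ large with $x_{k'}$ close to $x_*$. Induction on $k''$ shows that the sequence stays in $U$. It then has finite length, and so converges to $x_*$. At any later failure point $x_{k'}$ we have $\sigma_{k'}=\|F_{k'}\|$ and $W_{k'}=\frac12\|F_{k'}\|^2$. Letting $k''\to\infty$ in (4.7) proves (4.6).

The radii of the failed calls tend to zero, because $\sigma\to0$. By (4.6) and Lemma 4.4(1), the late ones must have succeeded. This contradiction shows that there are finitely many failures.

Hence $\sigma$ and $\ell$ are eventually constant. Since $F_k\to0$, every late iteration consists of $2\ell+2$ successful calls. By Lemma 3.2(4), the points $z$ at which these calls are made converge, necessarily to $x_*$, and

$$\|z-x_*\|\le2\|F(z)\|^{1/2^\ell}. \tag{4.8}$$

As $(3/2)^{2\ell+2}\ge2^{\ell+1}$, we have $\|F_{k+1}\|\le\|F_k\|^{2^{\ell+1}}$. Thus

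$$\|x_{k+1}-x_*\|\le2\|F_k\|^2\le C\|x_k-x_*\|^2,$$

which is (4.4).

It remains to count the work. If the final $\ell$ is at most $L$, every call ends at depth at most $L$. This covers the case $\ell_{\max}=L$. If the final $\ell$ exceeds $L$ and (G) holds, all late calls end at depth at most $L$ by Lemma 4.4(1).

Each successful call multiplies $\log(1/\|F\|)$ by at least $3/2$. By (4.8), the required accuracy is therefore reached after $\log_{3/2}\log_2(1/\varepsilon)+O(1)$ calls, including those that complete the last iteration. The earlier iterations cost a fixed amount. Lemma 2.1 and $\log_2(3/2)>\frac12$ now give both bounds. □

Under (G), one may take $\ell_{\max}=\infty$ and obtain (4.5) without knowing $q$. Under (Ł) alone, that choice still gives (4.4), but our cost bound requires $\ell_{\max}$ to be set from a valid value of $q$.

## 5 A Comparison of Costs

Consider

$$F(x)=(x_1,x_2^2,\dots,x_n^n),$$

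where subscripts now denote coordinates. The origin satisfies (G) with $q=n$ and has multiplicity $n!$. An analytic change of coordinates preserves both numbers and hides the separable structure.

After $s$ stages of first-order deflation, the Jacobian of the deflated system involves derivatives of $F$ of order at most $s+1$. For the displayed system, its column for $x_n$ vanishes at the zero as long as $s+1<n$. So at least $n-1$ stages are needed. Likewise, a Taylor model at the origin contains the last equation only if its degree is at least $n$. Table 1 lists the resulting sizes.

**Table 1** Quantities governing the cost of one step when $q=n$

| Approach | Quantity | Size |
|---|---|---|
| First-order deflation [3, 13] | Equations in the deflated system | At least $2^{n-1}$ |
| Multiplicity-based methods [5, 10] | Multiplicity | $n!$ |
| Dense Taylor model | Coefficients | At least $\binom{2n}{n}$ |
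| Correct | Evaluations and operations | $2^{O(\log^2n)}$ |

This comparison is asymptotic, and no numerical experiments are reported. For small $q$ or small multiplicity, the existing methods can be cheaper. We have not bounded $C_0$ or the size of the neighborhoods, and the nested differences would require extended precision in practice. Whether the factor $(2nq)^{O(\log 2q)}$ can be replaced by a polynomial in $n$ and $q$ is left open.
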